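# Shared Content in Capacitated Multicast Trees: The Threshold $M+1$ for a Common Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Emek, Kutten, Shalom and Zaks studied the selection of multicast requests, given as subtrees with at most $M$ non-root leaves, in a tree whose vertices and edges have individual capacities. In their model every request consumes its own bandwidth. We ask what happens when requests for the same content share it, so that a capacity bounds the number of distinct contents.

When all requests contain the root, we determine the approximability exactly. There is a randomized $(M+1)$-approximation for arbitrary weights and capacities, and for each fixed $M\ge1$ every smaller constant ratio is NP-hard. In particular, the threshold is $3$ for paths through a common vertex, and $2$ for serving as many receivers as possible from a single source. We also find the threshold when the finite capacities below the common root are restricted to any given set of values that includes $1$.

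For requests in arbitrary position we give a randomized $(M+O(\log M))$-approximation, and we prove that the natural linear program has integrality gap $M+\Theta(\log M)$.

## 1 Introduction

### 1.1 Motivation and Background

**Motivation:** Suppose that a tree network distributes live streams. A request names a stream and a group of terminals, all of which must receive it. Every switch and link can handle a limited number of streams. If two accepted requests name the same stream, a link used by both transmits it only once. A request may therefore cost nothing on most of its route, depending on what else is accepted.

**Subtrees with few leaves:** Emek, Kutten, Shalom and Zaks [8] considered this setting without sharing. A request is a subtree, each vertex and edge has a capacity, and the number of accepted requests is to be maximized. They proved three results.

- With $n$ requests, the problem is hard to approximate within $n^{1-\varepsilon}$.
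- A bottom-up greedy algorithm has ratio $M$, the largest number of non-root leaves of a request.
- Paths through a common vertex can be packed optimally in polynomial time.

Both positive results depend on the absence of sharing. Take one edge of capacity $1$, with one request for a stream and many requests for another. Greedy may accept the first and lose all the rest, although $M=1$. This leads to our question.

> When requests for the same content share capacity, does $M$ still determine the approximation ratio, and what is that ratio?

### 1.2 Related Work and Our Contribution

**Without sharing:** For paths in an edge-capacitated tree, Garg, Vazirani and Yannakakis [11] gave a $2$-approximation for unit weights. Chekuri, Mydlarz and Shepherd [5] obtained ratio $4$ for general weights, which Harb [12] recently improved to $5/2$. Könemann, Parekh and Pritchard [15] treated large capacities and further polynomial cases. We do not improve these results.

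**Sharing in shallow trees:** Two known problems are special cases in which the tree is a star with leaves of capacity $1$. With $M=1$ and a capacity at the center, we get maximum coverage, whose threshold is $e/(e-1)$ by Feige's theorem [9]. With an uncapacitated center, we get maximum edge-colored clustering [2] in hypergraphs of rank $M$. For that problem, Crane, Stanley, Sullivan and Veldt [7] obtained ratio $(M+1)(e/2)^M$, and $405/154$ for $M=2$. Our lower bounds use a finite capacity at the root and do not apply to it.

Two-stage submodular maximization [4] also has two nested levels of selection. Delivery of a multicast to some of its receivers has been studied online [3]. We know of no earlier approximation threshold for shared content in trees of arbitrary depth and capacities.

**Our contributions:** Call an instance *centered* if every request contains the root. For a set $K$ of positive integers with $1\in K$, a *$K$-instance* is a centered instance in which all capacities, except that of the root, lie in $K\cup\{\infty\}$.

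Let $\beta_K(s)$ be the probability that a Poisson process of rate $s$ has fewer than $\kappa$ points in $(0,\kappa]$ for every $\kappa\in K$. Define
$$\rho_M(K)=\int_0^1\beta_K(s)^M\,ds .$$
In the following table the algorithms are randomized and allow weights. The hardness results hold for unit weights and each fixed $M$.

| Instances | Ratio achieved | NP-hard ratio |
|---|---|---|
| Centered | $M+1$ | $M+1-\varepsilon$ |
| $K$-instances | $1/\rho_M(K)$ | $1/\rho_M(K)-\varepsilon$ |
| Arbitrary | $(M+1)(1+1/M)^M$, and $M+O(\log M)$ as $M\to\infty$ | $M+1-\varepsilon$ |

For centered instances, ratio $M+1+\varepsilon$ is also achieved deterministically. The second row measures the effect of heterogeneous capacities. For $M=1$ the threshold is about $1.582$ when $K=\{1\}$, about $1.722$ when $K=\{1,2\}$, and exactly $2$ when all values are allowed.

In the third row the leading term is tight, but we do not determine the exact threshold. We do show that the integrality gap of the natural relaxation is $M+\Theta(\log M)$.

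**Origins of the methods:** Drawing a content together with a random threshold follows Kleinberg and Tardos [14]. Sampling, pruning and combining constraints by a correlation inequality is the approach of contention resolution [6]. The ratios $M+1$ and $(M+1)(1+1/M)^M$ also occur there, for intersections of $M$ matroids [1, 10, 17]. The one-edge example shows that our feasible sets are not an intersection of boundedly many matroids.

Our reduction starts from Feige's many-prover approach [9]. Its new part is a hierarchy of capacities that forces every solution to suffer the same loss as our rounding. The ballot theorem evaluates that loss.

**Applications:** Suppose that each multicast has a source and any number of receivers, and that a profit is earned for every receiver served. Represent each source–receiver path by a request whose content is the multicast. We obtain ratio $2$ for a common source, which is optimal. The ratio is $4$ when every source is an ancestor of its receivers, and $27/4$ for arbitrary sources. Thus the $n^{1-\varepsilon}$ hardness in [8] disappears when partial delivery earns profit.

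**Paper structure:** Section 2 contains notation, probabilistic tools, the problem statement and the hardness proof. Section 3 contains the algorithms and the integrality gap. Section 4 lists open problems.

## 2 Preliminaries

**Trees and subtrees:** Write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{1,2,\dots\}$. The tree $T$ has root $r$. As in [8], an *object* is a vertex or an edge. The *ancestors* of an object are the objects on its path to $r$.

The root of a subtree is its vertex nearest to $r$. Every request has at most $M\ge1$ leaves other than its root. It is therefore the union of at most $M$ downward paths from its root, called its *branches*.

**Probability:** We use three classical results.

- *Ballot theorem* [19]. If $S_1,\dots,S_H$ are the partial sums of i.i.d. non-negative integer variables, then $\Pr[S_\kappa<\kappa\text{ for all }\kappa\in[H]\mid S_H]=\max\{0,1-S_H/H\}$.
- *Harris's inequality* [13]. For non-negative, non-increasing functions of independent variables, the expectation of the product is at least the product of the expectations.
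- *Mecke's formula* [16]. For a Poisson process $\Pi$ of finite intensity $\nu$ and $F\ge0$, we have $\mathbb E\sum_{p\in\Pi}F(p,\Pi-p)=\int\mathbb E F(p,\Pi)\,d\nu(p)$.

The function $\beta_K$ is non-increasing, and $\beta_{K\cap[H]}$ decreases to $\beta_K$ as $H\to\infty$. Hence $\rho_M(K\cap[H])\to\rho_M(K)$.

**Lemma 1.** *For $s\in[0,1]$ we have $\beta_{\mathbb N}(s)=1-s$. Consequently $\rho_M(\mathbb N)=1/(M+1)$.*

*Proof.* Let $S_H$ count the points in $(0,H]$. The ballot theorem gives $\beta_{[H]}(s)=\mathbb E\max\{0,1-S_H/H\}$, and $S_H/H\to s$ almost surely. ∎

Let $\Omega$ be a finite set with non-negative masses $\mu$. A *$K$-chain* is a finite list of pairs $(A,\kappa)$ with $A\subseteq\Omega$, $\kappa\in K$ and $\mu(A)\le\kappa$, whose sets $A$ are totally ordered by inclusion.

**Lemma 2.** *Let $X(\omega)$, $\omega\in\Omega$, be independent Poisson variables with means $s\mu(\omega)$. Given at most $m$ $K$-chains, with probability at least $\beta_K(s)^m$ all their pairs satisfy $\sum_{\omega\in A}X(\omega)<\kappa$.*

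*Proof.* In one chain, the sums are jointly distributed as the counts of a rate-$s$ Poisson process in the intervals $(0,\mu(A)]$. Since $(0,\mu(A)]\subseteq(0,\kappa]$, the chain is satisfied with probability at least $\beta_K(s)$. Harris's inequality combines the chains. ∎

The same function describes a population that is repeatedly thinned and truncated. Put $G_K(s)=\int_0^s\beta_K(u)\,du$. This function is non-decreasing, concave and $1$-Lipschitz.

**Lemma 3.** *Let $K=\{1=\kappa_1<\dots<\kappa_d\}$ and $s\ge0$. Consider the Markov chain*
$$Y_d=\min\{\kappa_d,\operatorname{Poi}(s\kappa_d)\},\qquad Y_h=\min\{\kappa_h,\operatorname{Bin}(Y_{h+1},\kappa_h/\kappa_{h+1})\}\quad(h<d).$$
*Then $\Pr[Y_1=1]=G_K(s)$.*

*Proof.* Take a unit-rate Poisson process on $(0,\kappa_d]\times[0,s]$, and call its coordinates position and time. For $h=d,\dots,1$, discard the points with position above $\kappa_h$, and then discard all but the $\kappa_h$ earliest remaining points. Given the outcomes of rounds $d,\dots,h$, the remaining positions are independent and uniform in $(0,\kappa_h]$. So the numbers of remaining points evolve as the $Y_h$.

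As long as a point survives, earlier points are discarded only because of their position. Hence a point with position in $(0,1]$ survives all rounds exactly when, for every $h$, fewer than $\kappa_h$ earlier points have position at most $\kappa_h$. For a point at time $u$ this has probability $\beta_K(u)$. Mecke's formula gives $\mathbb EY_1=G_K(s)$, and $Y_1\in\{0,1\}$. ∎

We also need a form of the standard majorization inequality.

**Lemma 4.** *Let $1\ge p_1\ge\dots\ge p_J\ge0$, $\ell>0$ and $\eta\ge0$. Let $g:[0,\infty)\to[0,1]$ be non-increasing, and suppose that*
$$\frac1\ell\sum_{c\le j}p_c\le\int_0^{j/\ell}g+\eta\qquad\text{for all }j\in[J].$$
*If $m\in\mathbb N$, $\alpha_1,\dots,\alpha_J\in[0,1]$ and $\alpha=\frac1\ell\sum_c\alpha_c$, then*
$$\frac1\ell\sum_c\alpha_cp_c^m\le\int_0^\alpha g^m+m\eta .$$

*Proof.* Put $p(u)=p_{\lceil u\ell\rceil}$ on $(0,J/\ell]$. Since $p$ is non-increasing, the left side is at most $\int_0^\alpha p^m$.

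The function $s\mapsto\int_0^s(p-g)$ is at most $\eta$ at the multiples of $1/\ell$ and convex between them. It is therefore at most $\eta$ throughout $[0,J/\ell]$. The function $p^{m-1}$ is non-increasing with values in $[0,1]$, so it is an average of indicators of initial intervals. Thus $\int_0^\alpha p^{m-1}(p-g)\le\eta$. Finally, $p^m-g^m\le mp^{m-1}(p-g)$ by convexity. ∎

**Problem statement:** Request $i$ has a subtree $T_i$, a *content* $c_i$ and a weight $w_i\ge0$. Given a set $U$ of requests, an object *carries* content $c$ if it lies in $T_i$ for some $i\in U$ with $c_i=c$.

> **Maximum Subtrees with Shared Load (MaxSubtreesSL)**
>
> **Input:** A rooted tree $T$, capacities $k_o\in\mathbb N\cup\{\infty\}$ on its objects, and requests $(T_i,c_i,w_i)$, $i\in[n]$.
>
> **Output:** A set $U\subseteq[n]$ of maximum weight such that every object $o$ carries at most $k_o$ contents.

A set that respects the capacities is *feasible*. With distinct contents and unit weights this is the problem of [8]. Zero capacities can be removed by deleting the requests that meet them.

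**Hardness:** A *Label Cover* instance consists of a biregular bipartite graph $(A,B,E)$ and maps $\pi_{ab}:\Sigma\to\Gamma$ for $ab\in E$. Labels $\sigma_a\in\Sigma$ and $\gamma_b\in\Gamma$ satisfy $ab$ if $\pi_{ab}(\sigma_a)=\gamma_b$. For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges [9, 18].

**Theorem 5.** *Fix $M\ge1$, a set $K\subseteq\mathbb N$ containing $1$, and $\varepsilon>0$. Given a unit-weight $K$-instance and a number $W$, it is NP-hard to distinguish $\mathrm{OPT}\ge W$ from $\mathrm{OPT}\le(\rho_M(K)+\varepsilon)W$. This holds even when the branches of each request meet only at $r$.*

*In particular, every constant ratio below $M+1$ is NP-hard on centered instances.*

*Proof.* Replacing $K$ by $K\cap[H]$ for large $H$, we may assume that $K=\{1=\kappa_1<\dots<\kappa_d\}$. For constants $q>\kappa_d$, $\Lambda$ and $\delta$, put
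$$\lambda=-\frac q{\kappa_d}\ln\Bigl(1-\frac{\kappa_d}q\Bigr),\qquad\eta=(\lambda-1)+\frac q\Lambda+q^2\Lambda^2\delta .$$
Choose the integer $q$ large, then $\Lambda$ large, then $\delta$ small, so that $M\eta\le\varepsilon$. Take a Label Cover instance with parameter $\delta$.

*The tree.* A *test* is a tuple $t=(b,a_1,\dots,a_q)$, where $b\in B$ and the $a_j$ are neighbors of $b$, with repetitions allowed. For $h\in[d]$, a vertex of level $h$ is a tuple $(t,Z_d,\dots,Z_h)$. Here $Z_g$ assigns to each $\gamma\in\Gamma$ a set of size $\kappa_g$, and
$$[q]\supset Z_d(\gamma)\supset\dots\supset Z_h(\gamma).$$
This vertex has capacity $\kappa_h$. Its parent is obtained by deleting $Z_h$, except that the vertices of level $d$ are children of $r$. The leaves are the vertices of level $1$.

Call all these vertices together a *block*. The tree consists of $r$ and $M$ disjoint copies of the block. The root has capacity $|A|$, and the edges are uncapacitated.

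*The requests.* The contents are the pairs $(a,\sigma)\in A\times\Sigma$. Content $(a,\sigma)$ is *wanted* at a leaf $(t,Z_d,\dots,Z_1)$ if, for some $j$,
$$a_j=a\quad\text{and}\quad Z_1(\pi_{ab}(\sigma))=\{j\}.$$
For a uniformly random leaf, these $q$ events are disjoint and each has probability $1/(q|A|)$. So every content is wanted at the same number $D$ of leaves of a block, and a block has $|A|D$ leaves.

For each content, and each choice of one leaf per block at which it is wanted, create a request with that content. Its subtree joins the chosen leaves to $r$. Put $W=|A|D^M$. The construction has polynomial size.

*Completeness.* Given a labeling that satisfies all edges, accept all $W$ requests with contents $(a,\sigma_a)$, $a\in A$. The root carries $|A|$ contents. If $(t,Z_d,\dots,Z_h)$ carries $(a,\sigma_a)$, then $a=a_j$ for some $j\in Z_h(\gamma_b)$. This vertex therefore carries at most $\kappa_h$ contents.

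*Soundness.* Suppose that no labeling satisfies more than a $\delta$ fraction of the edges, and let $U$ be feasible. Fix a block, and let $p_cD$ be the number of its leaves that carry $c$, so that $p_c\in[0,1]$. We claim that every set $C$ of $s|A|$ contents, with $s\le1$, satisfies
$$\frac1{|A|}\sum_{c\in C}p_c\le G_K(s)+\eta.\tag{1}$$
Since leaves have capacity $1$, the left side is the probability that a random leaf of the block carries a content of $C$.

Let $C_a=\{\sigma:(a,\sigma)\in C\}$. Call a test *good* if $|C_{a_j}|\le\Lambda$ for all $j$ and the $q$ sets $\pi_{a_jb}(C_{a_j})$ are pairwise disjoint. By Markov's inequality, a random test violates the first condition with probability at most $q/\Lambda$.

For fixed $j\ne j'$, let $P$ be the probability that both lists have size at most $\Lambda$ and their projections intersect. Label each $a$ by a random element of $C_a$. Independently, let each $b$ choose a random neighbor $a'$ and take the projection of a random element of $C_{a'}$. Use arbitrary labels when a list is empty. This labeling satisfies an expected fraction at least $P/\Lambda^2$ of the edges, so $P\le\Lambda^2\delta$. A random test thus fails to be good with probability at most $q/\Lambda+q^2\Lambda^2\delta$.

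Fix a good test $t$. Each label $\gamma$ in $\Gamma_t=\bigcup_j\pi_{a_jb}(C_{a_j})$ comes from a unique index $j(\gamma)$. Say that a vertex of this test *holds* $\gamma$ if it carries some $(a,\sigma)\in C$ with $\pi_{ab}(\sigma)=\gamma$. For a vertex of level $h$ we have three facts.

- It holds at most $\kappa_h$ labels.
- If it holds $\gamma$, then $\gamma\in\Gamma_t$ and $j(\gamma)\in Z_h(\gamma)$, because the content is wanted at a leaf below it.
- If $h<d$, its parent holds every label that it holds.

Walk down to a uniformly random leaf of the test. Let $N_h$ be the number of labels held at level $h$, and put $N_{d+1}=|\Gamma_t|$ and $\kappa_{d+1}=q$. Given the walk above level $h$, the sets $Z_h(\gamma)$ are independent and uniform among the permitted subsets. Conditionally, $N_h$ is therefore stochastically at most
$$\min\{\kappa_h,\operatorname{Bin}(N_{h+1},\kappa_h/\kappa_{h+1})\}.$$

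Put $m_t=\sum_j|C_{a_j}|\ge|\Gamma_t|$. A Bernoulli variable of mean $z$ is dominated by $\operatorname{Poi}(-\ln(1-z))$. Hence the binomial variable at level $d$ is dominated by $\operatorname{Poi}(\lambda m_t\kappa_d/q)$. All the transitions are stochastically monotone, so Lemma 3 gives
$$\Pr[N_1=1\mid t]\le G_K(\lambda m_t/q).$$
Over all tests, $\mathbb Em_t=qs$. By Jensen's inequality,
$$\mathbb E\,G_K(\lambda m_t/q)\le G_K(\lambda s)\le G_K(s)+\lambda-1.$$
Adding the probability that the test is not good proves (1).

At most $|A|$ contents have $p_c>0$, because $r$ carries them all. Lemma 4, with $\ell=J=|A|$, $g=\beta_K$ and all $\alpha_c=1$, now yields
$$\sum_cp_c^M\le|A|\,(\rho_M(K)+\varepsilon).$$
This holds in every block. Writing $p_{c,f}$ for the value in block $f$, the AM–GM inequality gives
$$|U|\le D^M\sum_c\prod_{f=1}^Mp_{c,f}\le\frac{D^M}M\sum_{f=1}^M\sum_cp_{c,f}^M\le(\rho_M(K)+\varepsilon)W .$$
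The last assertion of the theorem follows by taking $K=\mathbb N$ and using Lemma 1. ∎

For $M=2$, the requests of this reduction are paths through $r$.

## 3 Maximum Weight of Subtrees with Shared Load

We first match Theorem 5 on centered instances, and then remove the assumption of a common root. All our algorithms round an optimal solution of the following relaxation.
$$\begin{aligned}\max\ &\textstyle\sum_iw_ix_i\\ \text{subject to }\ &x_i\le y_{c_i,o}&&\text{for all }i\text{ and }o\in T_i,\\ &\textstyle\sum_cy_{c,o}\le k_o&&\text{for all }o,\\ &0\le x,y\le1.\end{aligned}\tag{LP}$$

**Bundles:** For a content $c$, let $\theta_1<\theta_2<\cdots$ be the positive values of $x$ on its requests, and let $\theta_0=0$. For each $h$, take the requests of content $c$ with $x_i\ge\theta_h$ and form the union of their subtrees. Each connected component defines a *bundle* $\omega$. Its subtree $T_\omega$ is the component, its *members* are the requests that form it, and its mass is $\mu(\omega)=\theta_h-\theta_{h-1}$.

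The set $\Omega$ of bundles has at most $n^2$ elements and total mass at most $n$. Let $\Omega^i$ be the set of bundles with member $i$, and let $\Omega_o$ be the set of bundles whose subtree contains $o$. The bundles of content $c$ in $\Omega_o$ have total mass equal to the largest $x_i$ with $c_i=c$ and $o\in T_i$, which is at most $y_{c,o}$. Hence
$$\mu(\Omega^i)=x_i\le1,\qquad\mu(\Omega_o)\le k_o,\qquad\Omega^i\subseteq\Omega_o\ \text{ for }o\in T_i.\tag{2}$$

To *process* a bundle means to consider its members one by one, adding each to the current solution $U$ if the result is feasible.

**Observation 1.** *Suppose that a bundle of $\Omega^i$ is processed, and that for every $o\in T_i$ fewer than $k_o$ bundles of $\Omega_o$ were processed before it. Then $i$ is accepted.*

Indeed, each content other than $c_i$ carried by $o$ comes from one of those earlier bundles.

**Requests with a common root:**

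> **Algorithm 1: SampledGreedy**
>
> **Require:** A centered instance.
>
> 1. Solve (LP), form the bundles, and set $k\gets\min\{k_r,n\}$.
> 2. Add a bundle with subtree $\{r\}$ and no members, so that $\mu(\Omega)=k$.
> 3. Set $U\gets\emptyset$.
> 4. Repeat $k$ times: draw a bundle independently from the distribution $\mu/k$ and process it.
> 5. Return $U$.

**Theorem 6.** *On a $K$-instance, Algorithm 1 accepts each request $i$ with probability at least $\rho_M(K)\,x_i$. In particular, it is an $(M+1)$-approximation on all centered instances.*

*Proof.* Fix $i$. Call a sequence of draws *clear* if it has no term in $\Omega^i$ and fewer than $k_o$ terms in $\Omega_o$ for every $o\in T_i$ other than $r$. Let $f(m)$ be the probability that $m$ independent draws are clear. This function is non-increasing.

If the first $m<k$ draws are clear and the next lies in $\Omega^i$, then $i$ is accepted by Observation 1. These events are disjoint for different $m$, so
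$$\Pr[i\in U]\ge\frac{x_i}k\sum_{m=0}^{k-1}f(m).\tag{3}$$

Every bundle contains $r$, so the sets $\Omega_o$ shrink as $o$ moves down a branch. By (2), the pairs $(\Omega_o,k_o)$ of a branch with $o\ne r$ and $k_o<\infty$, together with $(\Omega^i,1)$, form a $K$-chain.

If the number of draws is $\operatorname{Poi}(sk)$, the multiplicities of the bundles are independent Poisson variables with means $s\mu(\omega)$. Lemma 2 therefore gives
$$\sum_{m\ge0}f(m)\Pr[\operatorname{Poi}(sk)=m]\ge\beta_K(s)^M .$$
Put $a_m=\int_0^1\Pr[\operatorname{Poi}(sk)=m]\,ds$. These numbers sum to $1$. Each is at most $1/k$, the value of the same integral over $[0,\infty)$. Since $f$ is non-increasing,
$$\frac1k\sum_{m<k}f(m)\ge\sum_{m\ge0}a_mf(m)\ge\rho_M(K).$$
Together with (3) and Lemma 1, this proves the theorem. ∎

**Theorem 7.** *For every $\varepsilon>0$, centered instances have a deterministic polynomial-time $(M+1+\varepsilon)$-approximation.*

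*Proof.* Omit the extra bundle and fix an integer $R$. For each pair $p=(t,\omega)\in[R]\times\Omega$, take an independent bit $X_p$ of mean $\mu(\omega)/(R+1)$. Process the pairs with $X_p=1$ in lexicographic order.

For $p=(t,\omega)$ with $\omega\in\Omega^i$ and a branch $P$ of $T_i$, let $E(i,p,P)$ be the following event. Among the pairs processed before $p$, none has its bundle in $\Omega^i$, and fewer than $k_o$ have their bundle in $\Omega_o$ for each $o\in P$. Since $\mu(\omega)\le1$, we have $\mu(\omega)/(R+1)\le1-e^{-\mu(\omega)/R}$. Each bit is thus dominated by $\operatorname{Poi}(\mu(\omega)/R)$, and Lemmas 1 and 2 give $\Pr[E(i,p,P)]\ge1-t/R$.

We fix the bits in order, using the estimator
$$\Phi=\sum_iw_i\sum_{p\in[R]\times\Omega^i}\Pr[X_p=1]\prod_P\Pr[E(i,p,P)],$$
where all probabilities are conditioned on the bits fixed so far. Initially
$$\Phi\ge\frac1{R+1}\sum_{t=1}^R\Bigl(1-\frac tR\Bigr)^M\sum_iw_ix_i\ge\frac{R/(M+1)-1}{R+1}\sum_iw_ix_i.$$

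In each term, the first factor depends only on $X_p$, and the others are non-increasing functions of earlier bits. By Harris's inequality for one bit, some value of the next bit does not decrease $\Phi$. Each probability can be computed by traversing its chain from the smallest set outward while maintaining the distribution of the count.

When all bits are fixed, each request has at most one non-zero term, and such a term certifies its acceptance. So $\Phi$ is at most the weight of $U$. It suffices to take $R$ polynomial in $M$ and $1/\varepsilon$. ∎

**Requests in arbitrary position:** The sets $\Omega_o$ along a branch are now no longer nested, and a long request may meet many unrelated short ones. We sample a Poisson process on $\Omega\times[0,\tau]$ with intensity $\mu\times ds$, for some $\tau\le1$. A point $(\omega,s)$ is called a *copy* of $\omega$ with *time* $s$. The expected number of copies is at most $n$.

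Our first rule restores the nesting by working top-down, opposite to the order used in [8].

**Theorem 8.** *Let $\tau=1/(M+1)$, and process the copies in non-decreasing order of the depth of their roots. On every instance, this is an $(M+1)(1+1/M)^M$-approximation relative to (LP).*

*Proof.* Fix $i$ and a copy of $\omega\in\Omega^i$. Let $v$ be the root of $T_\omega$, and let $\Omega'$ be the set of bundles whose roots are no deeper than $v$.

If a bundle of $\Omega'$ contains $o\in T_i$, then its root and $v$ are both ancestors of $o$. It therefore contains the whole path from $v$ to $o$. So on each branch of $T_i$, the pairs $(\Omega_o\cap\Omega',k_o)$ with $k_o<\infty$, together with $(\Omega^i\cap\Omega',1)$, form an $\mathbb N$-chain.

By Lemmas 1 and 2, the other copies satisfy all these chains with probability at least $(1-\tau)^M$. In that case our copy is the first processed copy from $\Omega^i$, and $i$ is accepted by Observation 1. Mecke's formula gives $\Pr[i\in U]\ge\tau(1-\tau)^Mx_i$. ∎

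For large $M$ this ratio is about $eM$. To remove the factor $e$, we let time decide most conflicts. A copy takes priority at an object regardless of time only if it has already passed an object that is at least as narrow.

An object $o\in T_\omega$ is a *bottleneck* of $\omega$ if $k_o$ is finite and strictly smaller than the capacity of every proper ancestor of $o$ in $T_\omega$.

> **Algorithm 2: BottleneckRounding**
>
> **Require:** An arbitrary instance with $M\ge40$.
>
> 1. Solve (LP), form the bundles, and sample copies with $\tau=\ln(M+1)/(M+1)$.
> 2. For each copy $(\omega,s)$ and each bottleneck $o$ of $\omega$, count its *rivals* at $o$. These are the other copies $(\omega',s')$ with $\omega'\in\Omega_o$ for which $s'<s$ or $o$ is not a bottleneck of $\omega'$. The copy is *stopped* at $o$ if it has at least $k_o$ rivals there.
> 3. A copy of $\omega$ *reaches* $o\in T_\omega$ if it is not stopped at $o$ or at any ancestor of $o$.
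> 4. Return all requests $i$ for which some copy from $\Omega^i$ reaches every object of $T_i$.

**Lemma 9.** *At most $k_o$ copies reach any object $o$. Hence Algorithm 2 returns a feasible set.*

*Proof.* We use induction on the depth of $o$. Assume that $k_o<\infty$ and that some copy reaches $o$. There are two cases.

- *The object $o$ is a bottleneck of some copy that reaches it.* Take the latest such copy. Every other copy that reaches $o$ is its rival, so there are fewer than $k_o$ of them.
- *Otherwise.* Each copy that reaches $o$ contains a proper ancestor of $o$ of capacity at most $k_o$. All of them therefore contain, and reach, the lowest such ancestor $o'$ in $T$. By induction there are at most $k_{o'}\le k_o$ of them. ∎

**Theorem 10.** *For $M\ge40$, Algorithm 2 accepts each request $i$ with probability at least*
$$\frac{x_i}{M+1}\Bigl(1-\frac{22\ln(M+1)+239}{M+1}\Bigr).$$
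*As $M\to\infty$, it is thus an $(M+O(\log M))$-approximation relative to (LP) on arbitrary instances.*

*Proof.* Fix $i$ and a copy $(\omega,s)$ with $\omega\in\Omega^i$. Let $v$ be the root of $T_\omega$. Extend the branches of $T_i$ upward to $v$, and let $Q$ be the set of bottlenecks of $\omega$ on these paths. Bottleneck capacities strictly decrease along each path, so $Q$ has at most $M$ objects of each capacity.

For $\kappa\in\mathbb N$, let $u_\kappa$ be the lowest proper ancestor of $v$ of capacity at most $\kappa$, if there is one. Suppose that $o\in Q$ has capacity $\kappa$ and is not a bottleneck of some $\omega'\in\Omega_o$. Then $T_{\omega'}$ contains a proper ancestor of $o$ of capacity at most $\kappa$. This ancestor is not in $T_\omega$, so it lies above $v$. It follows that $\omega'\in\Omega_{u_\kappa}$.

Consider the following conditions on the other copies.

1. None with time below $s$ comes from $\Omega^i$, or from a set $\Omega_o$ with $o\in Q$ and $k_o=1$.
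2. For each $o\in Q$ with $k_o\ge2$, at most $\lfloor k_o/2\rfloor$ with time below $s$ come from $\Omega_o$.
3. Whenever $u_\kappa$ exists, fewer than $\lceil\kappa/2\rceil$ come from $\Omega_{u_\kappa}$.

If they hold, then at an object of $Q$ of capacity $\kappa$ our copy has at most $\lfloor\kappa/2\rfloor+\lceil\kappa/2\rceil-1=\kappa-1$ rivals. So it reaches all of $T_i$. It is also the earliest copy from $\Omega^i$.

By (2), condition 1 has probability at least $e^{-(M+1)s}$. For the other two we use $\Pr[\operatorname{Poi}(z)\ge j]\le(ez/j)^j$. Note that $2e\tau\le1/2$ for $M\ge40$.

Violating condition 2 at capacity $\kappa$ takes $j=\lfloor\kappa/2\rfloor+1\ge2$ copies, while the mean is at most $s\kappa\le2js$. Each $j$ arises from two values of $\kappa$. So condition 2 fails with probability at most
$$2M\sum_{j\ge2}(2es)^j\le119Ms^2.$$
In the same way, with $j=\lceil\kappa/2\rceil$, condition 3 fails with probability at most
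$$2\sum_{j\ge1}(2e\tau)^j\le22\tau.$$
No factor $M$ appears in this bound, because the objects $u_\kappa$ are the same for all branches.

All three conditions are preserved when copies are deleted. Harris's inequality and Mecke's formula give
$$\begin{aligned}\Pr[i\in U]&\ge x_i\int_0^\tau e^{-(M+1)s}\,(1-22\tau-119Ms^2)\,ds\\&\ge\frac{x_i}{M+1}\Bigl(1-\frac1{M+1}-22\tau-\frac{238M}{(M+1)^2}\Bigr).\end{aligned}$$
Substituting the value of $\tau$ finishes the proof. ∎

No rounding of (LP) can remove the logarithmic term.

**Theorem 11.** *For $M\ge2$, the integrality gap of (LP) over arbitrary weighted instances is at least $M+\frac12(\ln(M-1)-1)$. It is therefore $M+\Theta(\log M)$ as $M\to\infty$.*

*Proof.* Put $m=M-1$. Let $\ell$ be a large integer and $L=\ell^2$. Each $o(1)$ below refers to $\ell\to\infty$ with $M$ fixed, and is uniform over feasible solutions. Unspecified capacities are infinite.

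*Filters.* A *filter* at a vertex $v$, for a given set of $\ell^2$ contents, has one leaf for each ordered $\ell$-tuple of these contents, with repetitions allowed. The leaf is a child of $v$, has capacity $1$, and *lists* the contents in its tuple. Only requests for listed contents will use it.

Each content is listed by a fraction $z=1-(1-\ell^{-2})^\ell=(1-o(1))/\ell$ of the leaves. In a feasible solution, let $p_c$ be the fraction of the leaves listing $c$ that carry $c$. A set $C$ of $s\ell$ contents satisfies $z\sum_{c\in C}p_c\le1-(1-s/\ell)^\ell$. Uniformly in $s\in[0,\ell]$, this gives
$$\frac1\ell\sum_{c\in C}p_c\le1-e^{-s}+o(1).$$
Apply Lemma 4 with $g(u)=e^{-u}$. For $\alpha_c\in[0,1]$ and $\alpha=\frac1\ell\sum_c\alpha_c$ we get
$$\frac1\ell\sum_c\alpha_cp_c^m\le\frac{1-e^{-m\alpha}}m+o(1).\tag{4}$$

*The instance.* Join $r$ to the roots of $\ell$ *towers*, each a complete $\ell^2$-ary tree of height $L$. The joining edges and all tower edges have capacity $1$. There are two kinds of content.

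- There are $\ell^2$ *global* contents, with $\ell$ assigned to each tower, and a filter for them at $r$. A request for a global content $c$ joins $r$ to one bottom vertex of its tower and to an $m$-tuple of filter leaves listing $c$. All such requests are present, with equal weights summing to $1/\ell$ for each $c$.
- Each tower vertex $v$ at depth $h<L$ in its tower has $\ell^2$ *local* contents, one for each tower edge to a child, and a filter for them at $v$. A request for a local content $c$ consists of its edge and the edges to an $m$-tuple of filter leaves listing $c$. All such requests are present, with equal weights summing to $\frac1\ell\cdot\frac1{L\ell^{2h+1}}$ for each $c$.

Every request has at most $M$ non-root leaves. There are $\ell^{2h+1}$ tower vertices at depth $h$, so the requests of each kind have total weight $\ell$. An object of capacity $1$ is used by at most $\ell+1$ contents. Hence $x\equiv1/(\ell+1)$ is feasible for (LP), with value $2-o(1)$.

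*Integral solutions.* Fix a feasible set. Choose a uniformly random tower and a uniformly random downward path $v_0,\dots,v_L$ in it. Let $\alpha$ be the probability that $v_L$ carries a global content.

For a global content $c$, let $\alpha_c$ be the fraction of the bottom vertices of its tower that carry it. At most one global content enters each tower, so $\alpha=\frac1\ell\sum_c\alpha_c$. At most a fraction $\alpha_cp_c^m$ of the requests for $c$ is accepted. By (4), the accepted global weight is at most $(1-e^{-m\alpha})/m+o(1)$.

For a tower vertex $v$ above the bottom, let $\operatorname{val}(v)$ be $1/\ell$ times the sum, over its local contents, of the fraction of their requests that is accepted. The accepted local weight equals $\frac1L\mathbb E\sum_{h<L}\operatorname{val}(v_h)$. Let $\varphi(v)$ be the fraction of the tower edges from $v$ to its children that carry a local content. Then
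$$\operatorname{val}(v)\le\ell\,\varphi(v)\qquad\text{and}\qquad\operatorname{val}(v)\le\frac1m+o(1),$$
where the second bound is (4) with all $\alpha_c=1$.

Let $F$ be the first $h$ for which the edge $v_hv_{h+1}$ carries a local content, and let $F=\infty$ if there is none. If $v_L$ carries a global content, then $F=\infty$. So $\Pr[F<\infty]\le1-\alpha$. Moreover,
$$\mathbb E\sum_{h<L,\ h\le F}\varphi(v_h)=\sum_{h<L}\Pr[F=h]\le1.$$
Use the first bound on $\operatorname{val}(v_h)$ for $h\le F$ and the second for $h>F$. The accepted local weight is then at most $\ell/L+(1-\alpha)/m+o(1)$.

Since $\alpha+e^{-m\alpha}\ge(1+\ln m)/m$ for all real $\alpha$, the total accepted weight is at most
$$\frac{2-\alpha-e^{-m\alpha}}m+o(1)\le\frac2m\Bigl(1-\frac{1+\ln m}{2m}\Bigr)+o(1).$$
Letting $\ell\to\infty$ shows that the gap is at least $m+\frac12(1+\ln m)$, which is the claimed bound. The upper bound is Theorem 10. ∎

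## 4 Conclusion and Open Problems

The parameter $M$ of [8] continues to govern approximability when requests share content. With a common root the threshold is exactly $M+1$, and it is $1/\rho_M(K)$ when the finite capacities below the root come from a set $K$ containing $1$. Without a common root it lies between $M+1$ and $M+O(\log M)$. Three questions remain.

1. Is ratio $M+O(1)$ achievable without a common root? By Theorem 11, this would need a stronger upper bound on the optimum than (LP).
2. What is the threshold for $M=1$ without a common root? Our results place it in $[2,4]$.
3. Is $1/\rho_M(K)$ still the threshold for centered instances when $1\notin K$? Our analysis uses the value $1$ to exclude repeated draws of the same request.
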